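# Pooling inequalities for empirical distribution functions, and unbiasedness of the m-sample Smirnov test for equal sample sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take independent samples of equal size from $m$ distributions on the line, and consider the envelope formed by the smallest and the largest empirical distribution function. We prove that the probability that this envelope stays within prescribed limits does not decrease when any group of the distributions is replaced by their mixture, or when the distribution functions are sorted pointwise. Consequently, for continuous distributions and equal sample sizes, the $m$-sample Smirnov test of Birnbaum and Hall is strictly unbiased against all alternatives. This holds for every $m$, every common sample size and every attainable level in $(0,1)$, and also for the chi-square and likelihood ratio versions of the test. Lehmann's two-sample U-statistic does not have this property.

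## INTRODUCTION

Nonparametric classification rests on the idea that samples from one population look more alike than samples from different populations. Lehmann (1951) made this exact for two samples of size two. For continuous distributions, the probability that one sample lies entirely below the other is $1/3+2\Delta$, where $\Delta>0$ unless the distributions coincide.

The report [R], which is our starting point, builds classification rules on this identity in its third and fourth chapters. It averages Lehmann's kernel into a U-statistic, and it uses that statistic in sequential rules modelled on the minimum distance procedure of Hoeffding and Wolfowitz (1958). The identity then orders only the *mean* of the statistic, and it concerns only two populations. The report reaches three populations in its first chapter, under normality. We ask for a distance among any number of samples whose whole *distribution* is ordered at every common sample size. Equivalently, the associated test of homogeneity should be unbiased at every level.

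Suppose $n$ independent observations are taken from each of the populations $\pi_1,\dots,\pi_m$, with distribution functions $F_1,\dots,F_m$. Let $N_i(t)$ count the observations from $\pi_i$ that do not exceed $t$. The $m$-sample Smirnov statistic of Birnbaum and Hall (1960) is, apart from a factor $1/n$,

$$\sup_t\ \max_{i,j}\,|N_i(t)-N_j(t)|.$$

Other extensions of Smirnov's statistic were given by Kiefer (1959) and Conover (1965).

In the Gaussian limit, unbiasedness against local alternatives follows from the inequality of Anderson (1955). That limit does not settle the finite-sample question. Massey (1950) showed that the one-sample Kolmogorov test is biased. Gordon and Klebanov (2010) found a level at which the two-sample test with equal sizes is unbiased. Bubeliny (2011) treated the few smallest levels and showed that the two-sample test is biased at some level whenever the sizes differ. Bleakley and Ramdas (2026) constructed classification rules that beat chance with one training observation from each population. We know of no published result giving finite-sample unbiasedness of the Birnbaum–Hall test for $m\ge3$. That case is our concern, although the proofs include $m=2$.

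For $m\geq 3$ the pairwise distances are dependent. If all but two samples are held fixed, the remaining two must stay between moving barriers, and their problem is no longer distribution-free. We therefore need an inequality that allows arbitrary barriers.

In Chapter one we prove such an inequality for two samples. It is modelled on two-point rearrangement (Baernstein and Taylor (1976)), which Burchard and Schmuckenschläger (2001) and Peres and Sousi (2012) applied to Brownian motion. A Brownian drift can be removed by a translation, but the drift of a counting process cannot. The cones of Lemma 1.1 take the place of that translation.

In Chapter two we deduce the pooling and sorting inequalities for $m$ samples of equal size from arbitrary distributions on the line.

In Chapter three we prove strict unbiasedness for continuous distributions and equal sample sizes, and apply it to the classification of several lots. We also show that every alternative can be replaced by a stochastically ordered one with the same mixture and no greater power.

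In Chapter four we return to Lehmann's statistic for two samples of size $n$ from continuous distributions. Its Laplace transform is ordered for $n\ge 2$, but its distribution function is not when $n\ge3$.

## CHAPTER 1. TWO SAMPLES BETWEEN BARRIERS

### 1.0 Introduction

A *state* is a pair $\xi=(a,b)$ of nonnegative integers. Its mirror image is $\bar\xi=(b,a)$. An *envelope weight* is a function $W\ge0$ on states that vanishes outside $\{0,\dots,n\}^2$ and satisfies

$$W(a',b')\ge W(a,b)\quad\text{whenever } a',b'\in[a\wedge b,\ a\vee b]. \tag{1.1}$$

In particular $W(\xi)=W(\bar\xi)$.

Fix cut points $t_1<\dots<t_T$ and envelope weights $W_1,\dots,W_T$. Put $x_s=F_1(t_s)$ and $y_s=F_2(t_s)$, with $x_0=y_0=0$ and $x_{T+1}=y_{T+1}=1$. Write $d_s=x_s-y_s$ and

$$Z(x,y)=E\prod_{s=1}^T W_s\big(N_1(t_s),N_2(t_s)\big).$$

Let $p_c(r)=c^r/r!$ for $r\ge0$, with $0^0=1$, and let $p_c(r)=0$ for $r<0$. Write $\nabla x_j=x_j-x_{j-1}$, and likewise for other sequences. For $r<s$ define

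$$M_{r,s}(\xi,\xi')=\sum\ \prod_{j=r+1}^{s}p_{\nabla x_j}(\nabla a_j)\,p_{\nabla y_j}(\nabla b_j)\prod_{j=r+1}^{s-1}W_j(a_j,b_j).$$

The sum is over sequences of states with $(a_r,b_r)=\xi$ and $(a_s,b_s)=\xi'$. Put

$$A_s(\xi)=M_{0,s}((0,0),\xi),\qquad B_s(\xi)=M_{s,T+1}(\xi,(n,n)).$$

The multinomial formula gives, for $1\le s\le T$,

$$Z(x,y)=(n!)^2M_{0,T+1}((0,0),(n,n))=(n!)^2\sum_\xi A_s(\xi)W_s(\xi)B_s(\xi). \tag{1.2}$$

Thus $Z$ is a polynomial, and $Z(x,y)=Z(y,x)$.

### 1.1 A reflection inequality

For a function $A\ge0$ on states and $c\ge0$, define

$$X_cA(a,b)=\sum_{a'}A(a',b)\,p_c(a-a'),\qquad Y_cA(a,b)=\sum_{b'}A(a,b')\,p_c(b-b').$$

These sums are finite. The operators commute, and $X_cX_u=X_{c+u}$. For a function $\omega$ of one variable, write $(\omega A)(a,b)=\omega(a)A(a,b)$.

Let $\mathcal P$ be the set of $A\ge0$ such that $A(a,b)\ge A(b,a)$ whenever $a>b$. For $c\ge0$ let

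$$\mathcal C(c)=\{A\ge0:\ X_c(\omega A)\in\mathcal P\text{ for every nondecreasing }\omega\ge0\}.$$

Then $\mathcal C(0)=\mathcal P$, and the unit mass at $(0,0)$ belongs to every $\mathcal C(c)$. One may think of $c$ as probability mass that the first population has yet to receive.

**Lemma 1.1.** Let $c,u\ge0$ and let $W$ be an envelope weight.

(i) If $A\in\mathcal C(c)$, then $WA\in\mathcal C(c)$.

(ii) If $A\in\mathcal C(c)$, then $Y_uA\in\mathcal C(c+u)$.

(iii) If $A\in\mathcal C(c+u)$, then $X_uA\in\mathcal C(c)$.

*Proof.* Fix a nondecreasing $\omega\ge0$ and integers $\alpha>\beta\ge0$.

(i) Put $\omega'(a)=\omega(a)W(a\wedge\beta,\alpha)$. By (1.1), $\omega'$ is nondecreasing, and $\omega(a)W(a,\beta)\ge\omega'(a)$ for $a\le\alpha$. Also $\omega(a)W(a,\alpha)=\omega'(a)$ for $a\le\beta$. Hence

$$X_c(\omega WA)(\alpha,\beta)\ge X_c(\omega'A)(\alpha,\beta)\ge X_c(\omega'A)(\beta,\alpha)=X_c(\omega WA)(\beta,\alpha).$$

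(ii) Put $L=X_c(\omega A)$, which belongs to $\mathcal P$. Then $X_{c+u}(\omega Y_uA)=X_uY_uL$. The value of this function at $(\alpha,\beta)$ minus its value at $(\beta,\alpha)$ is

$$\sum_{a>b}\big[L(a,b)-L(b,a)\big]\big[p_u(\alpha-a)p_u(\beta-b)-p_u(\alpha-b)p_u(\beta-a)\big].$$

The first bracket is nonnegative. The second is clearly nonnegative if $a>\beta$. If $a\le\beta$, it is nonnegative because

$$\frac{(\alpha-b)!}{(\alpha-a)!}\ge\frac{(\beta-b)!}{(\beta-a)!}.$$

(iii) We may assume $u>0$. Let $K_j$ be the number of successes in the first $j$ of a sequence of independent trials with success probability $u/(c+u)$. Put

$$\omega_\gamma(a)=E\,\omega\big(a+K_{(\gamma-a)^+}\big).$$

Since $0\le K_{j+1}-K_j\le1$, this is nondecreasing in both $a$ and $\gamma$. The identity $p_u(i)p_c(j-i)=p_{c+u}(j)\Pr(K_j=i)$ gives

$$X_c(\omega X_uA)(\gamma,b)=X_{c+u}(\omega_\gamma A)(\gamma,b).$$

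The assertion now follows from

$$X_{c+u}(\omega_\alpha A)(\alpha,\beta)\ge X_{c+u}(\omega_\alpha A)(\beta,\alpha)\ge X_{c+u}(\omega_\beta A)(\beta,\alpha).\qquad\blacksquare$$

**Lemma 1.2.** Suppose $d_j\le d_s$ for $r\le j\le s$, and let $A\in\mathcal C(d_s-d_r)$. Then the function $\xi'\mapsto\sum_\xi A(\xi)M_{r,s}(\xi,\xi')$ belongs to $\mathcal P$.

*Proof.* Put $c_j=d_s-d_j\ge0$, so that $c_{j-1}+\nabla y_j=c_j+\nabla x_j$. By Lemma 1.1 (ii) and (iii), the operator $X_{\nabla x_j}Y_{\nabla y_j}$ maps $\mathcal C(c_{j-1})$ into $\mathcal C(c_j)$. By (i), multiplication by $W_j$ preserves $\mathcal C(c_j)$. The function in question is obtained from $A$ by these operations in turn, and $c_s=0$. $\blacksquare$

We shall also use the *reversal*

$$j\mapsto T+1-j,\qquad (x,y)\mapsto(1-y,1-x),\qquad (a,b)\mapsto(n-b,n-a). \tag{1.3}$$

It preserves $x-y$ and $a-b$, commutes with taking mirror images, and carries envelope weights to envelope weights. On $\{0,\dots,n\}^2$ it interchanges the two arguments of the kernels $M$.

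**Lemma 1.3.** Let $1\le s\le T$, and suppose $d_s=\max_{0\le j\le T+1}d_j$. Then $A_s,B_s\in\mathcal P$, and

$$\Big(\frac{\partial}{\partial y_s}-\frac{\partial}{\partial x_s}\Big)Z=(n!)^2\sum_{a,b}\big[W_s(a,b)-W_s(a+1,b)\big]\big[A_s(a,b)B_s(a+1,b)-A_s(b,a)B_s(b,a+1)\big], \tag{1.4}$$

where every term is nonnegative.

*Proof.* Lemma 1.2, applied to the unit mass at $(0,0)$, gives $A_s\in\mathcal P$. After the reversal (1.3) it gives $B_s\in\mathcal P$.

Since $\partial p_c(r)/\partial c=p_c(r-1)$, we have

$$\frac{\partial A_s(a,b)}{\partial x_s}=A_s(a-1,b),\qquad \frac{\partial B_s(a,b)}{\partial x_s}=-B_s(a+1,b),$$

with $A_s(-1,b)=0$. By (1.2),

$$\frac{\partial Z}{\partial x_s}=-(n!)^2\sum_{a,b}\big[W_s(a,b)-W_s(a+1,b)\big]A_s(a,b)B_s(a+1,b).$$

The corresponding formula for $y_s$, together with the symmetry of $W_s$, yields (1.4). If $a\ge b$, both brackets in (1.4) are nonnegative. If $a+1\le b$, both are nonpositive. $\blacksquare$

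### 1.2 Pooling and sorting two populations

Put $z=(x+y)/2$. For $\lambda\ge0$ let

$$d_s^\lambda=(-\lambda)\vee(d_s\wedge\lambda),\qquad x^\lambda=z+d^\lambda/2,\qquad y^\lambda=z-d^\lambda/2.$$

The sequences $x^\lambda$ and $y^\lambda$ run from 0 to 1. They are nondecreasing because $|\nabla d^\lambda_s|\le|\nabla d_s|\le2\nabla z_s$.

**Proposition 1.1.** $Z(x^\lambda,y^\lambda)$ is nonincreasing in $\lambda$. In particular, $Z(x,y)\le Z(z,z)$.

*Proof.* The function is continuous and piecewise polynomial. Except at finitely many $\lambda$,

$$-\frac{d}{d\lambda}Z(x^\lambda,y^\lambda)=\frac12\sum_{s:\,d_s>\lambda}\Big(\frac{\partial}{\partial y_s}-\frac{\partial}{\partial x_s}\Big)Z+\frac12\sum_{s:\,d_s<-\lambda}\Big(\frac{\partial}{\partial x_s}-\frac{\partial}{\partial y_s}\Big)Z, \tag{1.5}$$

the derivatives being taken at $(x^\lambda,y^\lambda)$. Each $s$ in the first sum is a maximum point of $d^\lambda$, so that sum is nonnegative by Lemma 1.3. Interchanging the populations shows that the second sum is nonnegative. Finally, compare $\lambda=0$ with $\lambda=1$. $\blacksquare$

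**Proposition 1.2.** $Z(x,y)\le Z(x\wedge y,\ x\vee y)$.

*Proof.* Whenever $d_{s-1}d_s<0$, insert a new cut at the point where the segment from $(x_{s-1},y_{s-1})$ to $(x_s,y_s)$ meets the diagonal. Give it weight 1 on $\{0,\dots,n\}^2$. This changes neither side of the inequality.

Let $0=s_0<\dots<s_J=T+1$ be the zeros of $d$, after renumbering. Between consecutive zeros, the original pair of sequences is either the sorted pair or its mirror image.

Fix states $\xi_0=(0,0),\xi_1,\dots,\xi_J=(n,n)$ in $\{0,\dots,n\}^2$, each with first coordinate at least its second. Let $\Gamma_j$ be the $2\times2$ matrix of values of $M_{s_{j-1},s_j}$ for the sorted pair, with rows indexed by $\xi_{j-1},\bar\xi_{j-1}$ and columns by $\xi_j,\bar\xi_j$. The corresponding matrix $\Gamma_j'$ for the original pair is either $\Gamma_j$ or $\Gamma_j$ with its rows interchanged and its columns interchanged.

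By (1.2), the two values of $Z$ are linear combinations of

$$(1,1)\,\Gamma'_1\cdots\Gamma'_J\,(1,1)^{\mathsf T}\qquad\text{and}\qquad(1,1)\,\Gamma_1\cdots\Gamma_J\,(1,1)^{\mathsf T} \tag{1.6}$$

with the same nonnegative coefficients. A state $\xi_j=\bar\xi_j$ contributes a factor $1/2$ to both coefficients. It suffices to compare the two numbers in (1.6).

Write $\Gamma_j=\begin{pmatrix}u&v\\v'&w\end{pmatrix}$. For the sorted pair, $d\le0$. Apply Lemma 1.2 to the unit mass at $\xi_{j-1}$ and to the sum of that mass and its mirror image. Then do the same after the reversal (1.3). We obtain

$$u\ge v,\qquad u+v'\ge v+w,\qquad u\ge v',\qquad u+v\ge v'+w.$$

The second and fourth inequalities also give $u\ge w$.

For nonnegative row vectors, write $(e,f)\prec(e^*,f^*)$ if $e\vee f\le e^*$ and $e+f\le e^*+f^*$. This relation is unaffected by interchanging $e$ and $f$. It implies

$$ue+v'f\le ue^*+v'f^*,$$

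$$ve+wf\le u(e\vee f)+v'(e\wedge f)\le ue^*+v'f^*,$$

$$(u+v)e+(v'+w)f\le(u+v)e^*+(v'+w)f^*.$$

Therefore $(e,f)\Gamma_j'\prec(e^*,f^*)\Gamma_j$. Induction from $(1,1)\prec(1,1)$ completes the proof. $\blacksquare$

## CHAPTER 2. THE ENVELOPE OF m SAMPLES

### 2.0 Introduction

The *envelope* of the $m$ samples at $t$ is the integer interval

$$I(t)=\big[\min_iN_i(t),\ \max_iN_i(t)\big].$$

Let $w_1,\dots,w_T$ be nonnegative functions on the integer intervals in $[0,n]$, with $w_s(I)\ge w_s(I')$ whenever $I\subset I'$. For $t_1<\dots<t_T$ put

$$\Phi(F_1,\dots,F_m)=E\prod_{s=1}^Tw_s\big(I(t_s)\big).$$

Indicator weights can restrict both the width and the position of the envelope, in a different way at each cut point.

Let $H=m^{-1}\sum_iF_i$. Let $F_{(1)}(t)\le\dots\le F_{(m)}(t)$ be the ordered values of the $F_i(t)$. The $F_{(i)}$ are distribution functions, and their mixture is again $H$.

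### 2.1 The pooling and sorting inequalities

**Theorem 2.1.** Let $F_1,\dots,F_m$ be arbitrary distribution functions on the line, and let the $m\ge2$ samples be independent and of equal size.

(i) $\Phi$ does not decrease when the members of any subset of the $F_i$ are all replaced by their average.

(ii) We have

$$\Phi(F_1,\dots,F_m)\le\Phi(F_{(1)},\dots,F_{(m)})\le\Phi(H,\dots,H). \tag{2.1}$$

*Proof.* Condition on all samples except the $i$th and the $j$th. Then $w_s(I(t_s))$ is a function of $(N_i(t_s),N_j(t_s))$. Replacing these two counts by values between them cannot enlarge $I(t_s)$. Hence this function, extended by zero, is an envelope weight.

Apply Propositions 1.1 and 1.2 and take expectations. It follows that $\Phi$ does not decrease when $F_i$ and $F_j$ are both replaced by $(F_i+F_j)/2$, or when they are replaced by $F_i\wedge F_j$ and $F_i\vee F_j$.

For (i), identify each $F_i$ with the vector of its values at the cut points. Within the given subset, repeatedly average two vectors at the greatest Euclidean distance. Each step preserves the mean. It reduces the sum of squared distances from the mean by half the squared diameter, which is at least $1/(2m)$ of that sum. The vectors therefore converge to their mean. Since $\Phi$ is a polynomial in them, (i) follows.

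For (ii), a fixed finite sequence of pairwise sortings, such as that of bubble sort, sorts $F_1(t),\dots,F_m(t)$ for all $t$ at once. This gives the first inequality. The second follows from (i). $\blacksquare$

**Remark.** Symmetry and convexity of the restriction are not enough. Take $m=2$, $n=1$ and the restriction $N_1(t)+N_2(t)=1$. If $F_1(t)=1$ and $F_2(t)=0$, it has probability 1 before pooling and $1/2$ after pooling.

## CHAPTER 3. UNBIASED TESTS AND CLASSIFICATION RULES

### 3.0 Introduction

Let $\rho$ be a real function on the integer intervals in $[0,n]$, with $\rho(I)\le\rho(I')$ whenever $I\subset I'$. We call

$$D=\sup_t\rho\big(I(t)\big)$$

an *envelope statistic*. It depends only on ranks. Its distribution is therefore the same whenever $F_1=\dots=F_m$ is continuous, and we write $\Pr_0$ for probabilities in that case. Two examples follow.

(a) The choice $\rho([a,b])=b-a$ gives the Birnbaum–Hall statistic.

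(b) Let $\rho([a,b])$ be Pearson's chi-square, or the log likelihood ratio statistic, for the $2\times2$ table with rows $(a,n-a)$ and $(b,n-b)$. Each is nonnegative, convex in either argument and zero when $a=b$. Each is therefore monotone under inclusion. Here $D$ is the maximum of the statistic over all cut points and all pairs of populations.

### 3.1 Strict unbiasedness

**Theorem 3.1.** Let $D$ be an envelope statistic based on $m\ge2$ independent samples of equal size. For arbitrary $F_1,\dots,F_m$ and every $c$,

$$\Pr\nolimits_{F_1,\dots,F_m}(D>c)\ \ge\ \Pr\nolimits_{F_{(1)},\dots,F_{(m)}}(D>c)\ \ge\ \Pr\nolimits_{H,\dots,H}(D>c). \tag{3.1}$$

If the $F_i$ are continuous and not all equal, and $0<\Pr_0(D>c)<1$, then

$$\Pr\nolimits_{F_1,\dots,F_m}(D>c)>\Pr\nolimits_0(D>c). \tag{3.2}$$

*Proof.* Call an interval $I$ *accepted* if $\rho(I)\le c$. Subintervals of an accepted interval are accepted. Take every $w_s$ to be the indicator of acceptance, and let the finite set of cut points increase to a countable dense set. Since $I(t)$ is a right-continuous step function, $\Phi$ decreases to $\Pr(D\le c)$. Thus (2.1) gives (3.1).

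For (3.2), we bound the gain from one pooling step below by a positive number that does not depend on the mesh.

*Step 1. A corner of the acceptance region.* Suppose there are no ties. When the largest count first reaches $a+1$, the smallest is at most $a$. Since $\Pr_0(D\le c)>0$, every interval $[a,a+1]\subset[0,n]$ is therefore accepted. Since $\Pr_0(D>c)>0$, the interval $[0,n]$ is not accepted.

Let $k$ be the largest integer for which $[0,k]$ is accepted. Let $\ell$ be the largest integer for which $[\ell,k+1]$ is not accepted. Then $0\le\ell<k<n$, and $[\ell+1,k+1]$ is accepted.

*Step 2. Reduction of the alternative.* Renumber so that $F_1\ne H$. By Theorem 2.1 (i), we may replace $F_2,\dots,F_m$ by their average $G$. Then $G\ne F_1$.

Choose $t$ with $|F_1(t)-G(t)|=2\delta>0$. Move from $t$ to the right if the difference is positive, and to the left if it is negative, until its absolute value first equals $\delta$. This gives a compact interval on which $F_1-G$ has constant sign and absolute value at least $\delta$. The interval has $G$-mass at least $\delta$. Number the first two samples so that the first has the larger distribution function there.

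Divide the interval into consecutive pieces $J_\ell,J_{\ell+1},\dots,J_n$, open on the left and closed on the right, each of $G$-mass $2g>0$. Include their endpoints among the cut points.

Let $\mathcal E$ be the event that each of the samples $3,\dots,m$ has $\ell+1$ observations in $J_\ell$ and one in each of $J_{\ell+2},\dots,J_n$. Then $\Pr(\mathcal E)>0$. For $m=2$ it is the sure event.

*Step 3. One term of (1.4).* Condition on samples $3,\dots,m$, and suppose $\mathcal E$ occurs. Use the notation of Chapter 1 at $(x^\lambda,y^\lambda)$, where $0<\lambda<\delta$. On the chosen interval, $d^\lambda=\lambda$. The increments of $x^\lambda$ and $y^\lambda$ there are equal, and they are at least half those of $G$.

Let $(t_s,t_{s+1}]\subset J_{\ell+1}$. Up to $t_s$, the other samples have counts at most $\ell+1\le k$. Hence $W_j=1$ on $\{0,\dots,k\}^2$ for $j\le s$. Since $y_s^\lambda\ge g$ and $x_s^\lambda=y_s^\lambda+\lambda$,

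$$A_s(k,\ell)-A_s(\ell,k)=\frac{(x_s^\lambda)^k(y_s^\lambda)^\ell-(x_s^\lambda)^\ell(y_s^\lambda)^k}{k!\,\ell!}\ \ge\ \frac{g^{2n}\lambda^n}{(n!)^2}. \tag{3.3}$$

Next consider the following continuations from the state $(k+1,\ell)$. The second sample receives its $(\ell+1)$th observation in $(t_s,t_{s+1}]$. Every remaining observation of either sample falls in $J_r$, where $r$ is its rank within its own sample.

At the cuts in $J_{\ell+1}$ after $t_s$, the envelope is then $[\ell+1,k+1]$. At the cuts in $J_r$, for $r\ge\ell+2$, it is contained in $[r-1,\ r\vee(k+1)]$. All these intervals are accepted by Step 1. Hence

$$B_s(k+1,\ell)\ge g^{2n}\,\nabla y^\lambda_{s+1}. \tag{3.4}$$

We have $W_s(k,\ell)=1$ and $W_s(k+1,\ell)=0$. Lemma 1.3 gives $B_s(k+1,\ell)\ge B_s(\ell,k+1)$. By (3.3) and (3.4), the term $(a,b)=(k,\ell)$ therefore contributes at least $g^{4n}\lambda^n\nabla y^\lambda_{s+1}$ to (1.4).

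Sum over these $s$ in (1.5), where all the other terms are nonnegative. For all but finitely many $\lambda\in(0,\delta)$,

$$-\frac{d}{d\lambda}Z(x^\lambda,y^\lambda)\ge\tfrac12\,g^{4n+1}\lambda^n.$$

Off $\mathcal E$, Proposition 1.1 still applies. Pooling the first two populations therefore increases $\Phi$ by at least

$$\Pr(\mathcal E)\,\frac{g^{4n+1}\delta^{n+1}}{2(n+1)}>0.$$

The value after pooling is at most $\Phi(H,\dots,H)$. Letting the cut points become dense proves (3.2). $\blacksquare$

**Corollary 3.1.** For continuous distributions, any $m\ge2$ and any common sample size $n\ge2$, the Birnbaum–Hall test is strictly unbiased against all alternatives at every attainable level in $(0,1)$. The same holds for the tests in example (b).

### 3.2 Classification of several lots

Suppose $F_1,\dots,F_m$ are distinct and continuous, and a training sample of size $n$ is available from each. There are also $q$ lots of $n$ observations, each lot coming from one of the populations. All samples are independent.

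An assignment $\sigma:\{1,\dots,q\}\to\{1,\dots,m\}$ divides the samples into $m$ groups. Each group consists of one training sample and the lots assigned to it. For every group with at least two samples, fix in advance an envelope test of level strictly between 0 and 1. *Retain* $\sigma$ if all these tests accept. Let $P_\sigma$ be the product of their null acceptance probabilities, which is a known number.

**Proposition 3.1.** The assignment $\sigma$ is retained with probability exactly $P_\sigma$ if it is correct, and with probability strictly less than $P_\sigma$ otherwise.

*Proof.* The groups are independent, and $\sigma$ is correct exactly when every group is homogeneous. Apply Theorem 3.1 to each group. $\blacksquare$

## CHAPTER 4. THE LEHMANN STATISTIC

### 4.0 Introduction

Let $m=2$ and $n\ge2$, and let the distributions be continuous. Consider all choices of two observations from each sample. Lehmann's statistic $V$, used in [R], is the proportion of choices in which one pair lies entirely below the other.

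Write the ordered pooled sample as a word in X (for $\pi_1$) and Y (for $\pi_2$). Let $S_r$ be the number of X's minus the number of Y's among the first $r$ letters, and put $Q=\sum_{r=1}^{2n}S_r^2$.

Suppose the $i$th X immediately follows the $j$th Y, and interchange them. This changes $Q$ by $4(i-j)$. It changes $\binom n2^2V$ by

$$(i-1)(n-j)-(j-1)(n-i)=(n-1)(i-j).$$

Thus $V$ is an increasing affine function of $Q$. This is the known equivalence with the two-sample Cramér–von Mises statistic (Wegner (1956)).

### 4.1 Laplace transform and bias

**Proposition 4.1.** If $F_1\ne F_2$, then $E\,e^{-\theta V}<E_0\,e^{-\theta V}$ for every $\theta>0$.

*Proof.* It suffices to treat $Q$. Let $c_1,\dots,c_{2n}$ be independent of each other and of the data, with $\Pr(c_r\ge v)=e^{-\theta v^2}$ for $v\ge0$. Then

$$E\,e^{-\theta Q}=\Pr\big(|S_r|\le c_r\text{ for all }r\big).$$

Given the $c_r$, put

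$$\rho([a,b])=\max_r\big\{\min(r-2a,\ 2b-r)-c_r\big\}.$$

This is monotone under inclusion. For the envelope after $j$ letters, the minimum equals $|S_j|-|j-r|$. That is at most $|S_r|$, with equality when $j=r$. The event above is therefore $\{D\le0\}$, and Theorem 3.1 applies.

With positive probability all the $c_r$ lie in $[1,2)$. In that case $\Pr_0(D\le0)=2^n/\binom{2n}n\in(0,1)$, so the inequality is strict. $\blacksquare$

This ordering cannot be strengthened to an ordering of distribution functions. The critical region below is also a critical region of the two-sided Wilcoxon test, whose bias for equal sample sizes was studied by Sugiura, Murakami, Lee and Maeda (2006).

**Proposition 4.2.** For every $n\ge3$, the test of level $4/\binom{2n}n$ that rejects for large $V$ is biased.

*Proof.* The largest value of $Q$ is attained by $X^nY^n$ and by the word obtained from it by interchanging the letters. Every other word has $|S_n|\le n-2$ and $|S_r|\le r\wedge(2n-r)$. Hence the second largest value is attained only by $X^{n-1}YXY^{n-1}$ and its interchange. These four words form the critical region.

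Let both densities equal 1 on $[0,1]$, except on the central interval of length $\varepsilon$. On that interval, let $\pi_1$ have density 2 on the two outer quarters and 0 on the middle half. Let $\pi_2$ have the reverse.

The probability of a word is $(n!)^2$ times the integral, over increasing arguments, of the product of the densities. Split each word into the letters falling before, inside and after the central interval. A central subword with at most two letters has the same integral as under homogeneity. Those with four or more letters contribute $O(\varepsilon^4)$.

For three letters, the integral under homogeneity is $\varepsilon^3/6$. It is unchanged for XXX and YYY. The other integrals, divided by $\varepsilon^3$, are as follows.

| XXY | XYX | YXX | YYX | YXY | XYY |
|---|---|---|---|---|---|
| 1/8 | 1/4 | 1/8 | 1/4 | 0 | 1/4 |

Take each word together with its interchange. An occurrence of XXY or XYY then gives an excess $\varepsilon^3/24$, and an occurrence of XYX or YXY gives $-\varepsilon^3/12$. An occurrence preceded by $i$ letters carries the factor

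$$\frac{\big((1-\varepsilon)/2\big)^{2n-3}}{i!\,(2n-3-i)!}.$$

In $X^nY^n$, positive occurrences have $i=n-2$ and $i=n-1$. In $X^{n-1}YXY^{n-1}$, positive occurrences have $i=n-3$ and $i=n$, and negative ones have $i=n-2$ and $i=n-1$. The power minus the level is therefore

$$\frac{(n!)^2\,2^{3-2n}\varepsilon^3}{12}\Big[\frac1{(n-3)!\,n!}-\frac1{(n-2)!\,(n-1)!}\Big]+O(\varepsilon^4)=-\frac{4n(n-1)}{3\cdot4^n}\,\varepsilon^3+O(\varepsilon^4).$$

This is negative for small $\varepsilon$. $\blacksquare$

### 4.2 Closing Remark

The assumption of equal sample sizes cannot be dropped from Corollary 3.1, as the two-sample examples of Bubeliny (2011) show. Two questions are not settled here. One is whether Kiefer's $m$-sample statistics, which depend on more than the envelope, obey (3.1) in the supremum case. The other is whether the power is monotone along the mixtures $(1-\varepsilon)H+\varepsilon F_i$, $0\le\varepsilon\le1$. Proposition 1.1 gives monotonicity along a different path, obtained by truncating $F_i-F_j$.

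## REFERENCES

[R] The source report on classification, in four chapters: plug-in rules for three normal populations, nearest neighbor rules based on ranks, rules based on U-statistics, and sequential rules. The copy consulted has no title page.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Baernstein, A. and Taylor, B. A. (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Math. J.* 43, 245–268.

Birnbaum, Z. W. and Hall, R. A. (1960). Small sample distributions for multi-sample statistics of the Smirnov type. *Ann. Math. Statist.* 31, 710–720.

Bleakley, K. and Ramdas, A. (2026). Extreme classification: beating chance with one training example from each class. arXiv:2609.20897.

Bubeliny, P. (2011). Some notes on biasedness and unbiasedness of two-sample Kolmogorov-Smirnov test. arXiv:1106.5598.

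Burchard, A. and Schmuckenschläger, M. (2001). Comparison theorems for exit times. *Geom. Funct. Anal.* 11, 651–692.

Conover, W. J. (1965). Several k-sample Kolmogorov-Smirnov tests. *Ann. Math. Statist.* 36, 1019–1026.

Gordon, A. Y. and Klebanov, L. B. (2010). On a paradoxical property of the Kolmogorov-Smirnov two-sample test. *IMS Collections* 7, 70–74.

Hoeffding, W. and Wolfowitz, J. (1958). Distinguishability of sets of distributions. *Ann. Math. Statist.* 29, 700–718.

Kiefer, J. (1959). K-sample analogues of the Kolmogorov-Smirnov and Cramér-v. Mises tests. *Ann. Math. Statist.* 30, 420–447.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22, 165–179.

Massey, F. J. (1950). A note on the power of a non-parametric test. *Ann. Math. Statist.* 21, 440–443.

Peres, Y. and Sousi, P. (2012). An isoperimetric inequality for the Wiener sausage. *Geom. Funct. Anal.* 22, 1000–1014.

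Sugiura, N., Murakami, H., Lee, S. K. and Maeda, Y. (2006). Biased and unbiased two-sided Wilcoxon tests for equal sample sizes. *Ann. Inst. Statist. Math.* 58, 93–100.

Wegner, L. H. (1956). Properties of some two-sample tests based on a particular measure of discrepancy. *Ann. Math. Statist.* 27, 1006–1016.
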